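# Sharp shock conditions for the stochastic comparison of series systems with different frailty copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Islam and Gupta (2024) showed that weak supermajorization of the component parameters orders two series systems whose shocked lifetimes have different Archimedean survival copulas. They assume marginal survival functions that are decreasing and log-convex in the parameter, a super-additivity condition, and one log-concave generator. The last assumption excludes every pair of dependent frailty copulas. We study how far the conclusion extends to such pairs in the same model.

Let $c_i$ be the mass that the $i$-th frailty puts on the left endpoint of its support. We prove that some vector of shock probabilities makes the conclusion valid for all such marginals if and only if $c_1>c_2$. One explicit product inequality on the shock probabilities is always necessary. It is also sufficient, for any number of components, when both copulas belong to the same Ali–Mikhail–Haq, Frank or Joe family. For sufficiently many components, it is sufficient whenever the second frailty has an isolated minimum. For equal shock probabilities and $c_1>c_2$, we find the limit of the critical probability as the number of components grows.

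**Keywords:** Usual stochastic order; majorization; random shock; frailty; Archimedean copula.

**2020 MSC Classification:** 60E15; 90B25; 62H05.

## 1 Introduction

A series system works until its first component fails, so its lifetime is the smallest order statistic $X_{1:n}$ of the component lifetimes. The comparison of order statistics through majorization of parameters goes back to Pledger and Proschan (1971) for independent components. Li and Fang (2015) and Fang et al. (2016) treated Archimedean dependence. Amini-Seresht et al. (2024) added random shocks, with one copula for both systems.

Islam and Gupta (2024) allowed the two shocked systems to have different generators $\phi_1,\phi_2$, with inverses $\psi_1,\psi_2$. Component $j$ survives the shock with probability $p_j$, and these probabilities are ordered oppositely to the parameter vectors $\boldsymbol\alpha,\boldsymbol\beta$. Their Theorem 3.4 states that
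$$\boldsymbol\alpha\preceq^w\boldsymbol\beta\quad\Longrightarrow\quad X^p_{1:n}\preceq_{st}Y^p_{1:n}\tag{1}$$
for marginal survival functions that are decreasing and log-convex in the parameter. It assumes that $\psi_2\circ\phi_1$ is super-additive and that $t\psi_i'(t)$ is decreasing for $i=1$ or $i=2$. The latter condition says that $\phi_i$ is log-concave. Their Theorem 4.4 is the same statement with the systems exchanged.

The proof changes the copula and the parameters in two separate steps, each of which must increase reliability. The more general comparisons of Arab et al. (2026, Theorem 3.8) and Torrado (2026, Theorems 2.1 and 2.8) are built in the same way. For exponential components, the condition of Arab et al. again amounts to log-concavity of a generator.

The generators used most often in reliability are Laplace transforms of a nonconstant frailty. They include the positively dependent Clayton, Gumbel, Frank, Joe and Ali–Mikhail–Haq (AMH) families. These generators are strictly log-convex, so for exponential components the parameter step goes in the wrong direction. We ask when the gain from changing the copula covers this loss.

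Call $\mathbf p$ *admissible* if (1) holds for all marginals of the above type. Let $m_i$ be the left endpoint of the support of the $i$-th frailty, let $c_i$ be the mass at $m_i$, and put $\kappa_i(u)=e^{-m_i\psi_i(u)}/u$. For nonconstant frailties and $n\ge2$ we prove the following.

1. An admissible vector exists if and only if $c_1>c_2$. Every admissible vector $p_1\le\dots\le p_n$ satisfies
$$\prod_{j=2}^n c_1\kappa_2(p_j)\ge1.\tag{2}$$
2. For two members of the AMH family, of the Frank family, or of the Joe family, (2) is necessary and sufficient for every $n$.
3. If the second frailty has an isolated minimum, (2) is necessary and sufficient for all large $n$.
4. If $c_1>c_2$, the largest admissible common probability converges to the root of $c_1\kappa_2(q)=1$. When the first frailty has an isolated minimum, we characterize when this limit is attained.

Inequality (2) fails when there are no shocks, and it fails when the two copulas coincide. Thus, for dependent frailty models, (1) requires both features of the setting of Islam and Gupta. Super-additivity is not required.

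Section 2 collects the definitions and lemmas. Section 3 proves the first two results, and Section 4 proves the last two. Section 5 gives applications, and Section 6 concludes.

## 2 Preliminaries

Throughout, $n\ge2$, monotonicity is meant in the weak sense, and vectors are multiplied coordinatewise. We write $\mathbf 1=(1,\dots,1)$ and
$$\mathbb D^+=\{\boldsymbol\alpha:\alpha_1\ge\dots\ge\alpha_n>0\},\qquad \mathbb I_n=\{\mathbf p:0<p_1\le\dots\le p_n\le1\}.$$
For decreasing vectors, $\mathbf s\preceq^w\mathbf t$ means that $\sum_{j\ge k}s_j\ge\sum_{j\ge k}t_j$ for all $k$. If the total sums are also equal, we write $\mathbf s\preceq^m\mathbf t$. The relation $X\preceq_{st}Y$ means that $P(X>x)\le P(Y>x)$ for all $x$.

**Definition 2.1.** A *frailty generator* is a function $\phi(t)=Ee^{-tV}$, where $V$ is a nonconstant random variable with values in $(0,\infty)$. With $\psi=\phi^{-1}$, its copula is $C(\mathbf u)=\phi(\sum_j\psi(u_j))$. We put
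$$m=\operatorname{ess\,inf}V,\qquad c=P(V=m),\qquad w(u)=e^{-m\psi(u)},\qquad \kappa(u)=\frac{w(u)}u,\qquad K(\mathbf u)=\frac{C(\mathbf u)}{\prod_ju_j}.$$
We say that $V$ has an *isolated minimum* if $P(m<V<m+\delta)=0$ for some $\delta>0$.

Apart from independence, these are exactly the Archimedean copulas that exist in every dimension (Kimberling, 1974; see also Marshall and Olkin, 1988). The symbols $C$ and $K$ are used with any number of arguments. A subscript $i\in\{1,2\}$ on any of these objects refers to the generator $\phi_i$.

As in the proofs of Islam and Gupta (2024), the two shocked series systems have, for $x\ge0$, the survival functions
$$
\begin{aligned}
P(X^p_{1:n}>x)&=C_1\big(p_1\bar F(x;\alpha_1),\dots,p_n\bar F(x;\alpha_n)\big),\\
P(Y^p_{1:n}>x)&=C_2\big(p_1\bar F(x;\beta_1),\dots,p_n\bar F(x;\beta_n)\big).
\end{aligned}\tag{3}
$$

**Note.** In (3) the copula joins the *shocked* lifetimes. To realize the model, take $\mathbf U\sim C_1$, let component $j$ survive the shock when $U_j<p_j$, and give it the lifetime $\inf\{x\ge0:p_j\bar F(x;\alpha_j)\le U_j\}$. Shocks that are independent of the whole vector of unshocked lifetimes give a different model, which is discussed in Section 5.

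**Definition 2.2.** A vector $\mathbf p\in\mathbb I_n$ is *admissible* for $(\phi_1,\phi_2)$ if (1) holds for all $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb D^+$ and every family of lifetime survival functions $\bar F(x;\xi)$ that is decreasing and log-convex in $\xi>0$.

**Lemma 2.1** (Marshall et al., 2011, Propositions 3.C.1 and 3.C.1.b). *If $g$ is convex and $\mathbf s\preceq^m\mathbf t$, then $\sum_j g(s_j)\le\sum_j g(t_j)$. If $g$ is also decreasing, then $\mathbf s\preceq^w\mathbf t$ suffices.*

The next lemma gathers elementary facts about Laplace transforms. Part (iv) is a statement about lower tail order in the sense of Hua and Joe (2011).

**Lemma 2.2.** *For a frailty generator, the following hold.*

*(i) The function $\kappa$ is continuous and strictly decreasing on $(0,1]$, with $\kappa(1)=1$ and $\kappa(0+)=1/c\in(1,\infty]$.*

*(ii) $K(\mathbf u)=\prod_{j=1}^n\kappa(u_j)\big/\kappa(C(\mathbf u))$.*

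*(iii) The function $K$ is decreasing in each argument, and*
$$\prod_{j=2}^nK(u_1,u_j)\le K(\mathbf u)\le\prod_{j=2}^n\kappa(u_j).$$

*(iv) For every $\mathbf p\in\mathbb I_n$, we have $\lim_{y\downarrow0}K(y\mathbf p)=c^{-(n-1)}$, where the limit is infinite if $c=0$.*

*Proof.* With $t=\psi(u)$ we have
$$1/\kappa(u)=Ee^{-t(V-m)},\tag{4}$$
which gives (i). Part (ii) follows from $w(C(\mathbf u))=\prod_jw(u_j)$.

For (iii), put $t_j=\psi(u_j)$. Since $\log\phi$ is convex,
$$\log K=\log\phi\Big(\sum_jt_j\Big)-\sum_j\log\phi(t_j)$$
is increasing in each $t_j$. The convex function $s\mapsto\log\phi(t_1+s)-\log\phi(t_1)$ vanishes at zero, so it is super-additive. This gives the lower bound. The upper bound follows from (i), (ii) and $C(\mathbf u)\le u_1$.

By (iii), $K(y\mathbf 1)\le K(y\mathbf p)\le c^{-(n-1)}$, and $K(y\mathbf 1)$ increases to a limit as $y\downarrow0$. If this limit is infinite, (iv) follows. Otherwise write it as $R^{n-1}$. Then $R\phi(nt)\le(R\phi(t))^n$ for all $t$, and iteration gives
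$$\big(R\phi(n^kt)\big)^{1/n^k}\le R\phi(t).$$
As $k\to\infty$, the left side tends to $e^{-mt}$, because $\phi(s)^{1/s}\to e^{-m}$. Hence $\kappa\le R$, so $R\ge1/c$. ∎

The following lemma reduces admissibility to an inequality in one variable. Its majorization step is the usual one for log-convex generators; compare Theorem 3.3 of Islam and Gupta (2024).

**Lemma 2.3.** *For frailty generators $\phi_1,\phi_2$ and $\mathbf p\in\mathbb I_n$, the following are equivalent.*

*(i) The vector $\mathbf p$ is admissible.*

*(ii) For all $y\in(0,1]$,*
$$K_1(y\mathbf p)\le K_2(p_1y^n,p_2,\dots,p_n).\tag{5}$$

*(iii) $C_1(\mathbf p\mathbf u)\le C_2(\mathbf p\mathbf v)$ whenever $\mathbf u,\mathbf v\in\mathbb I_n$ and $\prod_ju_j\le\prod_jv_j$.*

*If these conditions fail, then (1) fails for exponential components with $\boldsymbol\alpha\preceq^m\boldsymbol\beta$.*

*Proof.* The two argument vectors in (5) have the same product. So (5) is equivalent to the same inequality with $C_i$ in place of $K_i$.

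Suppose that (5) fails at some $y$. By continuity we may assume $y<1$. Take $\bar F(x;\xi)=e^{-\xi x}$ and
$$\boldsymbol\alpha=\mathbf 1,\qquad\boldsymbol\beta=(n-(n-1)\delta,\delta,\dots,\delta),\qquad x=-\log y.$$
For small $\delta>0$, the first expression in (3) exceeds the second. This proves (i)⇒(ii) and the last assertion.

Assume (ii), take $\mathbf u,\mathbf v$ as in (iii), and put $y=(\prod_ju_j)^{1/n}$ and $z=\prod_jv_j\ge y^n$. The four vectors below are decreasing, and comparing their partial sums gives
$$-\log(y\mathbf p)\preceq^m-\log(\mathbf p\mathbf u),\qquad-\log(\mathbf p\mathbf v)\preceq^m-\log(p_1z,p_2,\dots,p_n).$$
The function $s\mapsto\psi_i(e^{-s})$ is convex, since it is the inverse of the increasing concave function $-\log\phi_i$. Lemma 2.1 and (ii) now yield
$$C_1(\mathbf p\mathbf u)\le C_1(y\mathbf p)\le C_2(p_1y^n,p_2,\dots,p_n)\le C_2(p_1z,p_2,\dots,p_n)\le C_2(\mathbf p\mathbf v).$$

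Finally assume (iii), let $\boldsymbol\alpha\preceq^w\boldsymbol\beta$, and fix $x\ge0$. If $\bar F(x;\cdot)$ vanishes somewhere, log-convexity makes it vanish everywhere, and there is nothing to prove. Otherwise $u_j=\bar F(x;\alpha_j)$ and $v_j=\bar F(x;\beta_j)$ define vectors in $\mathbb I_n$. Lemma 2.1 with $g=\log\bar F(x;\cdot)$ gives $\prod_ju_j\le\prod_jv_j$, and (i) follows. ∎

## 3 Main results for a fixed number of components

Our first result limits every extension of (1) to frailty copulas, and identifies the pairs for which some extension exists.

**Proposition 3.1.** *Let $\phi_1,\phi_2$ be frailty generators and let $\mathbf p\in\mathbb I_n$.*

*(i) If $\mathbf p$ is admissible, then (2) holds.*

*(ii) If $c_1^{n-1}K_2(\mathbf p)\ge1$, then $\mathbf p$ is admissible.*

*(iii) An admissible vector exists if and only if $c_1>c_2$. In that case $q\mathbf 1$ is admissible for all sufficiently small $q>0$.*

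*Proof.* By Lemma 2.2(iii), the right side of (5) is at most $\prod_{j\ge2}\kappa_2(p_j)$. By Lemma 2.2(iv), the left side tends to $c_1^{-(n-1)}$ as $y\downarrow0$. This proves (i).

The left side of (5) is at most $c_1^{-(n-1)}$ and the right side is at least $K_2(\mathbf p)$, which proves (ii).

Inequality (2) forces $c_1\ge1/\kappa_2(p_j)>c_2$ for some $j$. Conversely, if $c_1>c_2$, then Lemma 2.2(iv) shows that (ii) applies to $q\mathbf 1$ for small $q$. ∎

When $c_1>c_2$, Lemma 2.2(i) gives a unique $q^*\in(0,1)$ such that
$$c_1\kappa_2(q^*)=1.\tag{6}$$

**Remark 3.1.** The Clayton and Gumbel frailties are gamma and positive stable, so they have $c=0$. If the first system has one of these copulas, no shock vector is admissible. This remains true when $C_2$ is an arbitrary copula. Indeed, $C_2(\mathbf u)\le u_1$ keeps the right side of (5) bounded, and the exponential counterexample in Lemma 2.3 uses only continuity.

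Condition (2) was obtained only from the limit $y\downarrow0$. We now show that it is also sufficient within each of the following families.

| Family | $\phi(t)$ | $w(u)$ | $c$ |
|---|---|---|---|
| AMH, $0<\theta<1$ | $\dfrac{1-\theta}{e^t-\theta}$ | $\dfrac{u}{1-\theta+\theta u}$ | $1-\theta$ |
| Frank, $\theta>0$ | $-\dfrac1\theta\log\big(1-(1-e^{-\theta})e^{-t}\big)$ | $\dfrac{1-e^{-\theta u}}{1-e^{-\theta}}$ | $\dfrac{1-e^{-\theta}}\theta$ |
| Joe, $\theta>1$ | $1-(1-e^{-t})^{1/\theta}$ | $1-(1-u)^\theta$ | $\dfrac1\theta$ |

Each generator is a power series in $e^{-t}$ with positive coefficients and leading term $ce^{-t}$, so $m=1$. In each family, $r=-\log c$ is an increasing bijection from the parameter range onto $(0,\infty)$. Let $W(r,\cdot)$ be the function $w$ of the member with parameter $r$. It extends continuously to $r=0$ by $W(0,u)=u$. For $r>0$ and $u\in(0,1)$, put
$$h(r,u)=\frac{\partial}{\partial r}\log W(r,u).$$

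The first part of the next lemma compares the effect of a shock with a change of parameter inside the family. The second part allows the contributions of different components to be added.

**Lemma 3.2.** *In each of the three families, the following hold.*

*(i) For every member $C$, with associated function $\kappa$, and all $p,v\in(0,1]$,*
$$C(v,p)\ge p\,W(\log\kappa(p),v).$$

*(ii) The function $h$ takes values in $[0,1]$ and is decreasing in $u$. For each $z\in(0,1]$, the function $r\mapsto h(r,ze^{-r})$ is increasing.*

*Proof.* (i) The case $p=1$ is trivial. Let $p<1$, and put $k=w(p)\in(0,1)$ and $r=\log\kappa(p)$.

For AMH we have $e^{-r}=1-\theta(1-p)$. Both sides then equal $pv/(1-\theta(1-p)(1-v))$.

For Frank put $s=v$, and for Joe put $s=-\log(1-v)$. Differentiation gives
$$\frac{\partial C(v,p)}{\partial v}=k\big(k+(1-k)e^{\theta s}\big)^{-\omega},$$
where $\omega=1$ for Frank and $\omega=1-1/\theta$ for Joe. The logarithm of this derivative is concave in $s$. In both families the logarithm of $p\,\partial_vW(r,v)$ is affine in $s$. At $s=0$ the two derivatives agree, since $pe^r=k$.

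The logarithm of their ratio is therefore concave and vanishes at zero, so it is nonnegative on an initial interval and nonpositive afterwards. Hence $C(v,p)-pW(r,v)$ first increases and then decreases in $v$. It vanishes at $v=0$ and at $v=1$, so it is nonnegative.

(ii) For AMH, the claims follow from
$$h(r,u)=\frac{1-u}{1-u+ue^r},\qquad h(r,ze^{-r})=\frac{1-ze^{-r}}{1-ze^{-r}+z}.$$

For the other two families, let
$$B(s)=\frac{s}{e^s-1}=\frac s2\coth\frac s2-\frac s2.$$
This function is positive and strictly decreasing, with $B(0+)=1$. It is convex, because $(x\coth x)''=2(x\coth x-1)/\sinh^2x\ge0$.

For Joe, $\theta=e^r$ and $h(r,u)=B(-\theta\log(1-u))$. This lies in $[0,1]$ and decreases in $u$. At $u=z/\theta$, the argument of $B$ is $\sum_{l\ge1}z^l/(l\theta^{l-1})$, which decreases in $\theta$.

For Frank, put $G=1-B$. Then $\theta\,dr/d\theta=G(\theta)$ and $\theta\,\partial_\theta\log w(u)=G(\theta)-G(\theta u)$. Thus
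$$h(r,u)=1-\frac{G(\theta u)}{G(\theta)},$$
which lies in $[0,1]$ and decreases in $u$. With $\tau=1-e^{-\theta}=\theta e^{-r}$, we obtain
$$1-h(r,ze^{-r})=\frac{G(z\tau)/\tau}{G(\theta)/\tau}.$$
The numerator decreases in $\tau$, since $G$ is concave and $G(0+)=0$. The denominator increases in $\tau$, since
$$G(\theta)=1+\frac{(1-\tau)\log(1-\tau)}\tau=\sum_{l\ge1}\frac{\tau^l}{l(l+1)}.$$
As $\tau$ increases with $r$, the proof is complete. ∎

**Theorem 3.3.** *Let $\phi_1,\phi_2$ be both AMH, both Frank, or both Joe generators, with parameters in the ranges of the table. For every $n\ge2$, a vector $\mathbf p\in\mathbb I_n$ is admissible if and only if*
$$\prod_{j=2}^nc_1\kappa_2(p_j)\ge1.$$

*Proof.* Necessity is Proposition 3.1(i). Suppose that the inequality holds. Then $c_1>c_2$, so $q^*$ is defined by (6). Put
$$r(p)=\log\kappa_2(p),\qquad\rho=r(q^*)=-\log c_1.$$
Then $w_1=W(\rho,\cdot)$, and the assumption reads $\sum_{j\ge2}(r(p_j)-\rho)\ge0$.

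By continuity it is enough to prove (5) for a fixed $y\in(0,1)$. For $p\in(0,1)$ define
$$H(p)=h(r(p),py)=h\big(r(p),\,yw_2(p)e^{-r(p)}\big).$$
As $p$ increases, $w_2(p)$ increases and $r(p)$ decreases. By Lemma 3.2(ii), $H$ is nonnegative and decreasing.

We claim that for every $p\in(0,1]$,
$$\log\frac{W(r(p),py)}{w_1(py)}=\int_\rho^{r(p)}h(t,py)\,dt\ \ge\ H(q^*)\,(r(p)-\rho).\tag{7}$$
If $p\le q^*$, each interior point of the interval of integration has the form $t=r(s)$ with $p<s<q^*$. There we have
$$h(t,py)\ge h(t,sy)=H(s)\ge H(q^*).$$
If $p>q^*$, both inequalities are reversed, and so is the orientation of the integral. This proves (7).

Summing (7) over $p=p_2,\dots,p_n$ gives
$$\prod_{j=2}^nW(r(p_j),p_jy)\ge\prod_{j=2}^nw_1(p_jy).\tag{8}$$
Since $p_1y^n\le p_jy$, Lemma 2.2(iii), Lemma 3.2(i) and (8) yield
$$K_2(p_1y^n,p_2,\dots,p_n)\ge\prod_{j=2}^nK_2(p_jy,p_j)\ge\prod_{j=2}^n\frac{W(r(p_j),p_jy)}{p_jy}\ge\prod_{j=2}^n\kappa_1(p_jy)\ge K_1(y\mathbf p).$$
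This is (5), and Lemma 2.3 completes the proof. ∎

**Remark 3.2.** The criterion does not involve the smallest probability $p_1$. For $\theta_1<\theta_2$ and a common probability $q$, it becomes $q\le q^*$, whatever the number of components.

**Example 3.1.** For two AMH copulas, the admissible vectors are exactly those with
$$\prod_{j=2}^n(1-\theta_2+\theta_2p_j)\le(1-\theta_1)^{n-1}.$$
If $\theta_1<\theta_2$, then $q^*=1-\theta_1/\theta_2$. Take $\theta_1=0.2$ and $\theta_2=0.75$. A common probability is admissible if and only if it is at most $11/15$. For $n=3$, the vector $(p_1,p_2,1)\in\mathbb I_3$ is admissible if and only if $p_2\le0.52$, so the third component need not be exposed to the shock.

## 4 Main results for a large number of components

We now let $\phi_1,\phi_2$ be any frailty generators with $c_1>c_2$, and define
$$q_n=\max\{q\in(0,1]:q\mathbf 1\in\mathbb I_n\text{ is admissible}\}.$$
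The maximum exists by Proposition 3.1(iii) and the continuity of (5) in $\mathbf p$. By Lemma 2.3(iii) and symmetry, $q_n$ is the largest $q$ for which
$$C_1(\mathbf u)\le C_2(\mathbf v)\quad\text{whenever }\mathbf u,\mathbf v\in(0,q]^n\text{ and }\prod_ju_j\le\prod_jv_j.\tag{9}$$
In particular, every $\mathbf p\in\mathbb I_n$ with $p_n\le q_n$ is admissible. The next result shows that $q^*$ is the limiting threshold for every such pair.

**Proposition 4.1.** *If $c_1>c_2$, then $0<q_n\le q^*$ for all $n\ge2$, and $q_n\to q^*$.*

*Proof.* The bounds follow from Proposition 3.1. If $q<q^*$, then
$$K_2(q\mathbf 1)^{1/n}=\frac{\phi_2(n\psi_2(q))^{1/n}}q\longrightarrow\kappa_2(q)>\frac1{c_1}.$$
So Proposition 3.1(ii) applies to $q\mathbf 1$ for all large $n$. ∎

To decide whether the limit is attained, we need the speed at which $\kappa(u)$ approaches $1/c$. For a frailty with $c>0$, put
$$\varepsilon(u)=-\log(c\kappa(u)).$$
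This function increases from $0$ to $-\log c$ on $(0,1]$.

**Lemma 4.2.** *(i) If $c>0$, there are $a,b>0$ such that $\varepsilon(u)\ge au^b$ on $(0,1]$.*

*(ii) If $V$ has an isolated minimum, then $c>0$, and there are $A,\gamma>0$ such that $\varepsilon(u)\le Au^\gamma$ on $(0,1]$.*

*Proof.* An isolated point of the support is an atom. So in both parts $c>0$, and hence $m>0$. With $t=\psi(u)$, we have $ce^{-mt}\le u\le e^{-mt}$.

For (i), choose $d$ with $\zeta=P(m<V\le m+d)>0$. By (4) and the concavity of the logarithm,
$$\varepsilon(u)\ge\log\big(1+(\zeta/c)u^{d/m}\big)\ge u^{d/m}\log(1+\zeta/c).$$
For (ii), with $\delta$ as in Definition 2.1, (4) gives $\varepsilon(u)\le e^{-\delta t}/c\le(u/c)^{\delta/m}/c$. ∎

Let $\nu(t)=-\phi_2'(t)/\phi_2(t)-m_2$ for $t>0$. This function decreases to zero, since $-\log\phi_2$ is concave with asymptotic slope $m_2$. We consider the condition
$$\nu(t)=O\big(\phi_2(t)^\gamma\big)\quad\text{as }t\to\infty,\text{ for some }\gamma>0.\tag{P}$$

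**Theorem 4.3.** *Let $\phi_1,\phi_2$ be frailty generators with $c_1>c_2$.*

*(i) If $V_2$ has an isolated minimum, there is $N=N(\phi_1,\phi_2)$ such that, for all $n\ge N$, a vector $\mathbf p\in\mathbb I_n$ is admissible if and only if (2) holds.*

*(ii) If (P) holds, then $q_n=q^*$ for all large $n$.*

*(iii) If $V_1$ has an isolated minimum and (P) fails, then $q_n<q^*$ for every $n\ge2$.*

*Proof.* By Lemma 2.2(ii), inequality (5) is equivalent to
$$L(y)\le\sigma+D(y),\tag{10}$$
where
$$\sigma=\sum_{j=2}^n\log(c_1\kappa_2(p_j)),\qquad D(y)=\sum_{j=1}^n\varepsilon_1(p_jy)-\varepsilon_1(C_1(y\mathbf p)),$$
and, with $t=\psi_2(p_1y^n)$ and $T=\sum_{j\ge2}\psi_2(p_j)$,
$$L(y)=\log\frac{\kappa_2(\phi_2(t+T))}{\kappa_2(\phi_2(t))}=\int_t^{t+T}\nu(s)\,ds.$$
Condition (2) says that $\sigma\ge0$. Since $C_1(y\mathbf p)\le p_1y$, Lemma 4.2(i) gives constants $a,b>0$, depending only on $\phi_1$, such that
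$$a\sum_{j=2}^n(p_jy)^b\le D(y)\le n\,\varepsilon_1(y).\tag{11}$$

(i) Only sufficiency remains to be proved, so assume $\sigma\ge0$. Put $M=-\log c_2$. By Lemma 4.2(ii) applied to $V_2$,
$$L(y)\le\varepsilon_2(p_1y^n)\le\min\{M,Ay^{\gamma n}\}.$$
If $\sigma\ge M$, then (10) holds.

Suppose that $\sigma<M$. Put $q_0=q^*/2$ and $\eta=\log(c_1\kappa_2(q_0))>0$. Let $k$ be the number of indices $j\ge2$ with $p_j>q_0$. Then $M>\sigma\ge(n-1-k)\eta+k\log c_1$, so
$$k>\frac{(n-1)\eta-M}{\eta-\log c_1}.$$
Hence, for all $n$ beyond a bound independent of $\mathbf p$, we have $kaq_0^b\ge A$ and $\gamma n\ge b$. By (11),
$$D(y)\ge kaq_0^by^b\ge Ay^{\gamma n}\ge L(y).$$

(ii) Take $\mathbf p=q^*\mathbf 1$ and put $t^*=\psi_2(q^*)>0$. Then
$$\sigma=0,\qquad t\ge t^*,\qquad T=(n-1)t^*,\qquad D(y)\ge(n-1)a(q^*y)^b.$$
By (P) and continuity, there are $A,\gamma>0$ with $\nu(s)\le A\phi_2(s)^\gamma$ for all $s\ge t^*$.

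For $y\le1/2$, we have $L(y)\le T\nu(t)\le(n-1)t^*Ay^{\gamma n}$. This is at most $D(y)$ as soon as $\gamma n\ge b$ and $t^*A\,2^{b-\gamma n}\le a(q^*)^b$.

For $y\ge1/2$, we have $L(y)\le\int_{t^*}^{nt^*}\nu(s)\,ds=o(n)$, while $D(y)\ge(n-1)a(q^*/2)^b$. Thus (10) holds for all $y$ when $n$ is large.

(iii) Suppose that $q_n=q^*$ for some $n$, and take $\mathbf p=q^*\mathbf 1$. By (10), (11) and Lemma 4.2(ii) applied to $V_1$,
$$T\,\nu(t+T)\le L(y)\le nAy^\gamma\qquad(0<y\le1).$$
Log-convexity gives $\phi_2(t+T)\ge\phi_2(t)\phi_2(T)=q^*y^n\phi_2(T)$. Here $T>0$ is fixed, and $t$ ranges over $[t^*,\infty)$ as $y$ ranges over $(0,1]$. Therefore $\nu(t+T)$ is bounded by a constant multiple of $\phi_2(t+T)^{\gamma/n}$ for all $t\ge t^*$. This is (P), a contradiction. ∎

**Remark 4.1.** Let the first copula be AMH, Frank or Joe. If the second is also one of these three and $c_1>c_2$, then part (i) applies. If the second is Clayton or Gumbel, then $m_2=0$ and $\kappa_2(u)=1/u$, so $q^*=c_1$ regardless of its parameter. These two cases behave differently for finite $n$.

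- For the Clayton generator $(1+\theta t)^{-1/\theta}$, $\theta>0$, we have $\nu=\phi_2^\theta$. Hence $q_n=c_1$ for all large $n$.
- For the Gumbel generator $\exp(-t^{1/\theta})$, $\theta>1$, we have $\nu(t)=t^{1/\theta-1}/\theta$. Condition (P) fails, so $q_n$ tends to $c_1$ without reaching it.

**Example 4.1.** Let $C_1$ be the Joe copula with parameter $2$, and let $C_2$ be any Clayton copula with positive parameter. As $\delta\downarrow0$,
$$C_1(1-\delta,1-\delta)=1-\sqrt2\,\delta+o(\delta),\qquad C_2(1-\delta,1-\delta)=1-2\delta+o(\delta).$$
So $C_1\le C_2$ fails, and $\psi_2\circ\phi_1$ is not super-additive. Neither generator is log-concave. Thus both generator hypotheses in Theorem 3.4 of Islam and Gupta (2024) fail. Nevertheless $q_n>0$ for every $n$, and $q_n=1/2$ for all large $n$.

**Example 4.2.** The restriction to large $n$ in Theorem 4.3(i) cannot be removed. Let $C_1$ be Joe with parameter $20/19$, and let $C_2$ be AMH with parameter $1/2$. Then $c_1=0.95$ and $q^*=0.9$, but
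$$C_1(0.9,0.9)=0.8149\ldots>0.8140\ldots=C_2(0.9,0.9).$$
Hence $\mathbf p=(0.9,0.9)$ satisfies (2) and violates (5) at $y=1$. This also shows that Theorem 3.3 does not extend to arbitrary pairs drawn from two different families.

## 5 Some applications

In reliability theory, (9) gives a mission-time criterion that does not depend on the shock model (3). Suppose that $C_1,C_2$ are frailty survival copulas of the *unshocked* lifetimes, with $c_1>c_2$. Let the marginals be as in Definition 2.2, with $\boldsymbol\alpha\preceq^w\boldsymbol\beta$. Then the second system is at least as reliable as the first at every time at which all component reliabilities are at most $q_n$.

No larger level has this property. Any violation of (9) at a point of $(0,1)^{2n}$ is realized at time $1$ by exponential components with rates $-\log u_j$ and $-\log v_j$. The same conclusions hold after adding shock indicators that are independent of the lifetimes and have the same joint law in both systems, provided all components survive with positive probability. That probability then multiplies both survival functions.

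In insurance, $p_j$ is the probability that policy $j$ produces a claim, and (3) describes the smallest claim amounts in two portfolios. For Frank copulas with $\theta_1=1$ and $\theta_2=5$, equation (6) gives $0.605<q^*<0.606$. By Theorem 3.3, (1) holds for portfolios of every size whenever the claim distributions are as in Definition 2.2 and $p_1\le\dots\le p_n\le0.6$.

## 6 Conclusion

In model (3), the series comparison of Islam and Gupta extends to a pair of dependent frailty copulas, for some shock vector, exactly when the first frailty has the larger mass at its minimum. Inequality (2) limits every such extension. It describes the admissible vectors exactly within the AMH, Frank and Joe families, and for large systems whenever the second frailty has an isolated minimum. In the remaining cases, Lemma 2.3 gives an exact test in one variable, but we have no closed form for the whole admissible set.
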